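# Robust Learning Through the Mean Field: Tight Attenuation Exponents for Fully Actuated Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what noise attenuation level a cooperative population can guarantee *while it learns* its dynamics, if each agent observes only its own state and the population average. We consider $N$ identical, dynamically decoupled, fully actuated linear agents in $\mathbb R^m$. Their time-invariant state matrix is unknown and has norm at most a fixed $L>1$. Controllers may use memory and shared randomness, and the disturbance is adversarial. For large $m$, $N\ge m$ and horizons $T\ge m$, we prove that the optimal level is
$$\exp\Big(\Theta\big(\min\{m,\sqrt{m+\log N}\}\big)\Big).$$
In comparison, the level is bounded when the model is known, at most polynomial in $m$ when all states are shared, and $\exp(\Theta(m))$ when nothing is shared. Thus mean-field sharing is much weaker than full sharing for robust learning, and in the infinite-population limit its exponent has the same order as that of isolated agents. The $\sqrt m$ lower bound holds even under Gaussian noise alone. The matching controller communicates only by moving the population average.

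## 1 Introduction

Mean-field methods make multi-agent reinforcement learning scalable by replacing the joint state of a population with its average. In linear-quadratic teams with a known model, an agent that sees this average gains nothing from further information (Arabneydi and Mahajan, 2015). Zaman, Laurière, Koppel and Başar (2024) use the same information structure for robust control. They seek a *noise attenuation level* $\gamma$, meaning that the cost is at most $\gamma^2$ times the energy of the noise. They give conditions under which a level found in the mean-field limit is viable for $N$ agents, with a correction of order $T/N$. They also propose a gradient descent-ascent algorithm that learns the robust controller.

That algorithm sets the policies of both the controller and the disturbance during training, and the attenuation guarantee concerns only the final controller. A natural improvement would be to drop the training phase, so that the agents learn on the real system and the guarantee holds from the first step. We determine how far this is possible in the fully actuated, decoupled case of their model. For a fixed norm bound $L>1$, large $m$, and $N,T\ge m$, the optimal levels are as follows.

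| Information of each agent | Optimal attenuation level |
|---|---|
| own state and the model | at most $\sqrt{1+L^2}$ |
| all states | at most $m^{O(1)}$ |
| **own state and the mean field** | $\exp(\Theta(\min\{m,\sqrt{m+\log N}\}))$ |
| own state only | $\exp(\Theta(m))$ |

The third row is our result, and the other rows are benchmarks. Its lower bound applies to every model class containing ours. It shows that no algorithm with this information structure can guarantee a level polynomial in $m$ while learning. It also shows that the mean-field limit misrepresents this learning problem. The exponent is of order $\sqrt m$ for all $m\le N\le e^m$, and it reaches its limiting order $m$ only when $\log N$ is of order $m^2$.

Section 2 formulates the problem. Section 3 states the main theorem and the two lower bounds behind it, and Section 4 presents the matching controller. All proofs are in the Supplementary Materials.

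**Literature Review:** Adaptive control with finite $\ell_2$-gain goes back to Cusumano and Poolla (1988). Rantzer (2026) gives a recent minimax treatment with randomized controllers. The closest results to ours concern a single agent. Chen and Hazan (2021) prove that an unknown system forces a cost exponential in the dimension, using a random rotation-invariant matrix. Chen, Ghai, Hazan and Megretski (2021) obtain the gain $\exp(O(m\log m))$ for fully actuated systems by large probing inputs and restarts, and they also allow an unknown input matrix and misspecification. Our benchmarks adapt these arguments. Neither work determines the third row: the lower bound does not cover an agent that receives information from others, and we beat it.

For networks of identical systems, Chang and Shahrampour (2023) bound the regret of agents that exchange estimates with their neighbors. Han, Kostina and Hassibi (2026) count the bits needed to convey a learned model over a dedicated link. Our agents have no such link. They must signal through the plant, as in Witsenhausen (1968), and their signals are both charged in the cost and distorted by the matrix being learned.

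We borrow several ideas. Comparing an adaptive process with one whose side information is independent of the random matrix follows query lower bounds such as that of Simchowitz, El Alaoui and Recht (2018). Our controller uses the iterated error correction of Schalkwijk and Kailath (1966), computation by superposition (Nazer and Gastpar, 2007), and subtractive dither (Schuchman, 1964). It selects a grid before transmitting a cell of that grid, in the spirit of Krieg, Novak and Ullrich (2024). To our knowledge, neither side of the bound in the third row was known.

## 2 Formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $e_j$ for the standard basis vectors. For $v=(v^i)_{i\in[N]}$, let $\bar v=\frac1N\sum_i v^i$ and $\|v\|_N^2=\frac1N\sum_i|v^i|^2$. Throughout, $L>1$ is fixed and known. The positive constants $c,C,m_0$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $L$.

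Agent $i\in[N]$ has dynamics
$$x^i_{t+1}=Ax^i_t+u^i_t+w^i_t\in\mathbb R^m,\qquad \|A\|\le L, \tag{1}$$
where $A$ is unknown. At time $t$ all agents see a fresh random seed $\xi_t$, uniform on $[0,1]$. A controller with *mean-field sharing* consists of Borel maps
$$u^i_t=\mu^i_t(x^i_{0:t},\bar x_{0:t},\xi_{0:t}).$$
The maps may differ between agents. A *local* controller omits $\bar x_{0:t}$, and a controller with *full sharing* sees all states.

The adversary knows $A$ and the controller, and may randomize. It chooses $x_0$ before any seed is drawn and chooses $w_t$ after seeing $\xi_{0:t}$. The performance and noise indices are
$$J_N=\mathbb E\Big[\sum_{t=0}^T\|x_t\|_N^2+\sum_{t=0}^{T-1}\|u_t\|_N^2\Big],\qquad \varpi_N=\mathbb E\Big[\|x_0\|_N^2+\sum_{t=0}^{T-1}\|w_t\|_N^2\Big].$$

**Definition (Viable level for learning).** A level $\gamma$ is *viable* for a controller if
$$J_N\le\gamma^2\varpi_N \tag{2}$$
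for every $\|A\|\le L$ and every adversary. The infima of viable levels over the three controller classes are $\gamma^*_{\rm mf}$, $\gamma^*_{\rm loc}$ and $\gamma^*_{\rm full}$.

If $A$ were known, $u^i_t=-Ax^i_t$ would achieve the level $\sqrt{1+L^2}$.

**Relation to the mean-field type model:** The dynamics and cost above are those of Zaman et al. (2024) with $A_t=A$, $B_t=Q_t=\bar Q_t=I$ and $\bar A_t=\bar B_t=0$. Their total disturbance is $w^i_t=u^{2,i}_t+\bar u^2_t+\omega^i_t+\bar\omega_t$. Its expected energy is at most four times their noise index. Without stochastic noise it is also at least their index, and every $w$ is of this form.

We make three changes. The initial state counts as noise. Controllers have memory and random seeds. Finally, the adversary sees the whole population, although Theorem 3 below does not use this.

## 3 Limits of Robust Learning under Mean-Field Sharing

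**Theorem 1.** *Fix $L>1$. For all $m\ge m_0$, $N\ge m$ and $T\ge m$,*
$$c\,\min\{m,\sqrt{m+\log N}\}\le\log\gamma^*_{\rm mf}\le C\,\min\{m,\sqrt{m+\log N}\}.$$

The next result supplies the benchmarks against which Theorem 1 should be read.

**Proposition 2.** *Under the same assumptions, $cm\le\log\gamma^*_{\rm loc}\le Cm$ and $\gamma^*_{\rm full}\le m^C$.*

The lower bound in Theorem 1 combines two separate obstructions.

**The model must pass through the mean:** Informally, at level $\gamma=e^g$ an unstable state can be left to grow for only $O(g)$ steps. In each step, a noisy average of bounded energy carries $O(mg)$ bits. Describing $A$ takes about $m^2$ bits, which suggests $g^2\gtrsim m$. A proof must also exclude controllers that never identify $A$, such as those that send each agent only the prediction it currently needs.

**Theorem 3.** *Let $m\ge m_0$, $N\ge m$ and $T\ge m$. Let $x^i_0$ and each $w^i_t$ be the sum of an individual and a common $\mathcal N(0,I)$ vector, all these vectors being independent. For every controller with mean-field sharing, there are an orthogonal matrix $O$ and a time $t\le\sqrt m$ such that, for $A=LO$,*
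$$\mathbb E\|x_t\|_N^2\ge m\,e^{c\sqrt m}.$$
*Consequently, after decreasing $c$, we have $\log\gamma^*_{\rm mf}\ge c\sqrt m$.*

This is the stochastic noise model of Zaman et al. (2024) with identity covariances and no adversary. The proof follows about $\sqrt m$ agents and shows that the average cannot serve all of them at once.

**One agent must alert the population:** If a single agent is disturbed, the others see an effect of relative size $1/N$. Each of them has the same view as in a scenario with a tiny disturbance, so (2) restricts its reaction. This lets the population amplify the signal by a factor of only $O(\gamma)$ per step. Until the signal is large, the adversary can cheaply hide $A$ from everyone else.

**Theorem 4.** *Let $m\ge m_0$, $N\ge e^m$ and $T\ge m$. Then $\log\gamma^*_{\rm mf}\ge c\min\{m,\sqrt{\log N}\}$.*

## 4 Learning Through the Mean Field

Let $g=\lceil\sqrt{m+\log N}\rceil$. Our controller works in blocks of $O(g)$ steps, within which signals are amplified by at most $e^{O(g)}$. It does not need a bound on the disturbance.

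**Agreeing on a scale:** The agents first estimate $\|x\|_N$. All the energy may lie in one agent, so they need an average with relative precision of order $1/N$. Each agent transmits a number and then repeatedly transmits an amplified copy of the error in its previous transmission. After $K$ rounds with gain $G$, the error is of order $G^{-K}$, up to the growth of the states.

Done directly, this would make the states grow like $G^K$, because $A$ turns each transmission into new interference. We therefore let each agent cancel its transmission with a private estimate of $Ae_1$, which it renews only when its state grows too fast. The growth is then $G^4C^K$ (Lemma 8).

**Sending a matrix through the mean:** The agents split into $m$ groups, and group $j$ measures $Ae_j$. No agent knows $A$, but the groups can jointly cancel $A\bar x_t=\sum_j(\bar x_t)_jAe_j$. This turns the average into $m$ parallel channels, each carrying $\Theta(g)$ bits per step.

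Members of a group have slightly different measurements, and an average of different digit strings cannot be decoded. The groups therefore first vote for a randomly shifted grid on which nearly all members round alike.

> **Algorithm 1: one block, repeated indefinitely**
>
> 1. **Scale.** Compute a common estimate of $\|x\|_N$ by two error-corrected averages.
> 2. **Probe.** Group $j$ applies a large multiple of $e_j$ and estimates $Ae_j$.
> 3. **Vote.** Test $g$ random grids and select one whose cell boundaries are far from all entries of $A$.
> 4. **Transmit.** Each group sends its rounded column in $g$ digits. All agents decode the same $\hat A$.
> 5. **Regulate.** Apply $u^i=-\hat Ax^i$ for $O(g)$ steps.

**Analysis:** If the disturbance in a block is smaller than the state at its start, the block contracts that state, except with probability exponentially small in $m$. If the disturbance is larger, it pays for the cost of the block. When $g$ is of order $m$ or more, we use the local controller of Proposition 2 instead.

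**Theorem 5.** *Fix $L>1$ and let $N\ge m\ge1$. There is a controller with mean-field sharing, independent of $T$, for which the level $\exp(C\min\{m,\sqrt{m+\log N}\})$ is viable at every horizon.*

## 5 Conclusion

For fully actuated, decoupled linear agents with $N\ge m$, we have determined the exponent of the best attenuation level that can be guaranteed during learning, up to a constant depending on $L$. Sharing the mean field reduces the exponent from order $m$ to order $\sqrt m$ for a wide range of population sizes. It cannot reduce it further, and the advantage disappears as $N\to\infty$.

We have not determined the order for $N<m$. We also do not know whether the same upper bound holds for deterministic controllers or with an unknown input matrix.

## References

- J. Arabneydi and A. Mahajan. Team-optimal solution of finite number of mean-field coupled LQG subsystems. *IEEE CDC*, 2015. arXiv:2012.02052.
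- T.-J. Chang and S. Shahrampour. Regret analysis of distributed online control for LTI systems with adversarial disturbances. arXiv:2310.03206, 2023.
- X. Chen, U. Ghai, E. Hazan and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.
- X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
- S. J. Cusumano and K. Poolla. Adaptive control of uncertain systems: A new approach. *American Control Conference*, 1988.
- B. Han, V. Kostina and B. Hassibi. Quantized online LQR. arXiv:2604.11930, 2026.
- D. Krieg, E. Novak and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468, 2024.
- B. Nazer and M. Gastpar. Computation over multiple-access channels. *IEEE Trans. Inf. Theory*, 2007.
- A. Rantzer. Minimax optimal dual control: The single input case. arXiv:2604.18550, 2026.
- J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory*, 1966.
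- L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.*, 1964.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 1968.
- M. A. uz Zaman, M. Laurière, A. Koppel and T. Başar. Robust cooperative multi-agent reinforcement learning: A mean-field type game perspective. *L4DC*, 2024. arXiv:2406.13992.

# Supplementary Materials

## Proof of Theorem 3

Fix $\varepsilon\in(0,1/6]$ with $(e/\varepsilon)^\varepsilon\le L^{1/8}$. Take $m$ large enough that $L^{m/16}\ge2$. We first bound the probability that a small team with no outside information avoids exponential growth.

**Lemma 6.** *Let $n,\tau\ge1$ be integers with $n(\tau+1)\le\varepsilon m$. Let $A=LO$, where $O$ is Haar distributed on the orthogonal group. Let $X_0\in\mathbb R^{m\times n}$ be fixed and of rank $n$, and let $X_{t+1}=AX_t+F_t(X_0,\dots,X_t)$ for fixed Borel maps $F_t$. Then*
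$$\mathbb P\Big(\tfrac1n\|X_\tau\|_F^2<L^{\tau/2}\det(X_0^\top X_0)^{1/n}\Big)\le L^{-mn\tau/16}.$$

*Proof.* List the columns of $X_0,X_1,\dots$ as $v_1,v_2,\dots$. Then $v_{k+n}=LOv_k+f_k$, where $f_k$ is a function of $v_1,\dots,v_{k+n-1}$. Define
$$S_k=\operatorname{span}(v_1,\dots,v_k),\qquad \rho_k=\operatorname{dist}(v_k,S_{k-1}),\qquad \mathcal F_k=\sigma(Ov_1,\dots,Ov_{k-1}).$$
The vectors $v_1,\dots,v_{k+n-1}$ and $f_k$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the restriction of $O$ to $S_{k-1}^\perp$ is a uniformly random isometry onto $E=(OS_{k-1})^\perp$. This follows by induction from Haar invariance, since each step reveals the image of one already known vector.

Fix $k\le n\tau$ and suppose $\rho_k>0$, as is the case for $k\le n$. Splitting $v_k$ along $S_{k-1}$ and its orthogonal complement gives
$$R_k:=\rho_{k+n}/\rho_k=L\operatorname{dist}(h+\zeta,\,S_{k+n-1}).$$
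Here $h$ is $\mathcal F_k$-measurable, and $\zeta$ is conditionally uniform on the unit sphere of $E$.

Put $\ell=\lfloor\varepsilon m\rfloor$. Both $\operatorname{codim}E$ and $\dim S_{k+n-1}$ are at most $\ell$. Choose a subspace of $E\cap S_{k+n-1}^\perp$ of dimension $d=\dim E-2\ell\ge m/2$. The projection of $\zeta$ onto this subspace has density
$$\frac{\Gamma(d/2+\ell)}{\pi^{d/2}\Gamma(\ell)}(1-|y|^2)^{\ell-1},\qquad |y|\le1.$$
Bounding the density by its maximum, any ball of radius $\theta\le1$ has probability at most
$$\theta^d\prod_{j=1}^{\ell-1}\frac{d/2+j}{j}\le\theta^d\frac{m^\ell}{\ell!}\le\theta^d(e/\varepsilon)^{\varepsilon m}\le L^{m/8}\theta^{m/2}.$$
The final bound is trivially valid for $\theta>1$. Hence, for every $z>0$,
$$\mathbb P(R_k\le z\mid\mathcal F_k)\le(zL^{-3/4})^{m/2}.$$
In particular $\rho_{k+n}>0$ almost surely, so the argument continues for all $k\le n\tau$.

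The variable $(R_kL^{-3/4})^{m/2}$ conditionally dominates a uniform variable on $[0,1]$. Therefore
$$\mathbb E[R_k^{-m/4}\mid\mathcal F_k]\le2L^{-3m/16}\le L^{-m/8}.$$
Since $R_k$ is $\mathcal F_{k+1}$-measurable, iterated conditioning and Markov's inequality give
$$\mathbb P\Big(\prod_{k\le n\tau}R_k<L^{n\tau/4}\Big)\le L^{-mn\tau/16}.$$
The product telescopes to $\prod_{j=1}^n\rho_{n\tau+j}\big/\det(X_0^\top X_0)^{1/2}$. The lemma follows from $\rho_k\le|v_k|$ and the AM-GM inequality. $\square$

We now prove the theorem. Let $n=\lfloor\sqrt{\varepsilon m/2}\rfloor$. For large $m$ we have
$$n\ge3,\qquad N\ge2n,\qquad m-n-1\ge m/2,\qquad n(n+1)\le\varepsilon m.$$
Draw $A=LO$ as in Lemma 6. Let $\Lambda=\max_{t\le n}\mathbb E\|x_t\|_N^2/m$, where the expectation includes $O$. We may assume that $\Lambda$ is finite.

**The information in the mean.** Fix a set $I$ of $n$ agents, and let $X_t$ be the matrix of their states. Let $Z$ consist of $O$, all seeds, and $(x^i_0,w^i_0,\dots,w^i_{n-1})_{i\in I}$. Let $Y=(\bar x_0,\dots,\bar x_{n-1})$. Then $X_n$ is a function of $(Z,Y)$, obtained by running the controllers in $I$ with $Y$ as the announced mean.

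Let $\mathbb P$ be the true law of $(Z,Y)$. Let $\mathbb Q$ give $Z$ the same law, but make $Y$ an independent sequence of i.i.d. $\mathcal N(0,\Lambda I)$ vectors.

Condition on $Z$ and on all the noise that determines the states before time $t$. Then $\bar x_t$ is Gaussian with covariance $\sigma^2I$, where
$$\sigma^2\ge\frac{(1-n/N)^2}{n+1}\ge\frac1{8n}.$$
Indeed, the common noise has conditional covariance $I/(n+1)$ given its $n$ noisy copies in $Z$, and it enters the remaining part of the average with weight $1-n/N$.

The expected divergence of this conditional law from $\mathcal N(0,\Lambda I)$ equals
$$\frac m2\log\frac{\Lambda}{\sigma^2}+\frac{\mathbb E|\bar x_t|^2}{2\Lambda}-\frac m2\le\frac m2\log(8n\Lambda).$$
The chain rule and convexity of the divergence now give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{mn}2\log(8n\Lambda). \tag{3}$$

**Change of measure.** Let $\mathcal E$ be the event in Lemma 6 with $\tau=n$. Under $\mathbb Q$, condition on everything except $O$. Lemma 6 then applies and gives $\mathbb Q(\mathcal E)\le L^{-mn^2/16}$. Data processing for the indicator of $\mathcal E$ yields
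$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.$$
If $8n\Lambda\le L^{n/32}$, then (3) implies $\mathbb P(\mathcal E)\le\frac14+\frac1{n^2}\le\frac38$.

Next, $\det(X_0^\top X_0)=\prod_{k\le n}\rho_k^2$. Given the common noise and the preceding columns, $\rho_k^2$ is noncentral chi-square with $m-k+1$ degrees of freedom. Its inverse therefore has conditional mean at most $1/(m-k-1)\le2/m$. By Markov's inequality,
$$\mathbb P\big(\det(X_0^\top X_0)<(m/16)^n\big)\le8^{-n}\le\tfrac18.$$
Thus, if $8n\Lambda\le L^{n/32}$, we have $\frac1n\|X_n\|_F^2\ge mL^{n/2}/16$ with probability at least $1/2$. Taking expectations and averaging over $I$ gives $\Lambda\ge L^{n/2}/32$. In either case,
$$\Lambda\ge\min\Big\{\frac{L^{n/32}}{8n},\frac{L^{n/2}}{32}\Big\}\ge e^{c\sqrt m}.$$
Some fixed $O$ attains at least the average, which proves the first claim.

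For the second claim, set $w_t=0$ for $t\ge n$. Then $\varpi_N=2m(n+1)$, so every viable level satisfies $\gamma^2\ge e^{c\sqrt m}/(2n+2)$. $\square$

## Proof of Theorem 4

Let $\gamma$ be viable for a controller with mean-field sharing. Taking $w=0$ shows that $\gamma\ge1$. Fix an integer $\tau$ with $1\le\tau\le\varepsilon m-1$. For a population process $v$, write
$$[v]_t=\Big(\sum_{s=0}^t\mathbb E\|v_s\|_N^2\Big)^{1/2},\qquad [v]_{-1}=0.$$

**A limit on amplification.** Let $z$ be any square-integrable population process such that $z_s$ is a function of $\xi_{0:s-1}$. Let $\tilde u$ be the controls produced when the controller is shown the states $z$. We claim that, for $t<T$,
$$[\tilde u]_t\le\gamma\big([z]_t+[\tilde u]_{t-1}\big). \tag{4}$$
To see this, take $A=0$, $x_0=z_0$, $w_s=z_{s+1}-\tilde u_s$ for $s<t$, and $w_s=0$ afterwards. The states through time $t$ are then $z_0,\dots,z_t$. Inequality (4) follows from (2) and Minkowski's inequality.

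**The adversary.** Let $A=LO$, $x^1_0=\sqrt N e_1$ and $x^i_0=0$ for $i\ge2$. For $t<\tau$ choose
$$w^1_t=0,\qquad w^i_t=-Ax^i_t\quad(i\ge2),$$
and choose zero disturbance afterwards.

Up to time $\tau$, the agents $i\ge2$ obey $x^i_{t+1}=u^i_t$. Given the seeds, their states, and hence the mean, depend on $O$ only through the history of agent 1. Lemma 6 with $n=1$ therefore applies to that agent. Averaging over the seeds and $O$, we can fix an $O$ for which
$$V^2:=\frac1N\sum_{t=0}^\tau\mathbb E|x^1_t|^2\ge\frac12L^{\tau/2}. \tag{5}$$
Let $y_t$ be $x_t$ with its first entry replaced by zero. Inequality (2) gives
$$V\le\gamma(1+L[y]_\tau). \tag{6}$$
All these quantities are finite, by induction on the time at which the disturbance is truncated.

**The other agents react slowly.** Split $\{2,\dots,N\}$ into sets $I_1,I_2$, each of size at least $N/4$. Obtain $z^{(1)}_t$ from $y_t$ by adding $x^1_t/|I_2|$ to every entry in $I_2$. Then $z^{(1)}_t$ has the same mean as $x_t$ and agrees with it on $I_1$. The corresponding controls $\tilde u^{(1)}$ thus agree with the actual controls on $I_1$. Define $z^{(2)}$ and $\tilde u^{(2)}$ symmetrically.

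With $\delta=2V/\sqrt N$, we have $[z^{(j)}]_t\le[y]_t+\delta$ for $t\le\tau$. Put $\alpha_t=[\tilde u^{(1)}]_t+[\tilde u^{(2)}]_t$. Since $y_0=0$ and $y^i_{t+1}=u^i_t$ for $i\ge2$, we also have $[y]_t\le\alpha_{t-1}$ for $t\le\tau$.

Applying (4) twice gives $\alpha_t\le3\gamma\alpha_{t-1}+2\gamma\delta$, and so
$$\alpha_t+\delta\le3\gamma(\alpha_{t-1}+\delta).$$
Hence $[y]_\tau\le(3\gamma)^\tau\delta$.

If $4L\gamma(3\gamma)^\tau\le\sqrt N$, then (6) gives $V\le2\gamma$, and (5) gives $3\gamma\ge L^{\tau/4}$. Otherwise $(3\gamma)^{\tau+1}\ge\sqrt N/(2L)$. We conclude that
$$3\gamma\ge\min\Big\{L^{\tau/4},\ \big(\sqrt N/(2L)\big)^{1/(\tau+1)}\Big\}.$$
Choosing $\tau+1=\lfloor\min\{\varepsilon m,\sqrt{\log N}\}\rfloor$ proves the theorem for large $m$. $\square$

## Proof of Proposition 2

For the lower bound, take $x^1_0=\sqrt Ne_1$, all other initial states zero, and $w=0$. Under a local controller, Lemma 6 applies to agent 1 with $n=1$ and $\tau=\lfloor\varepsilon m\rfloor-1$. It gives $\gamma^2\ge L^{\tau/2}/2$.

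**In all upper bounds we assume $L\ge2$**, which only enlarges the model class.

An *identification routine* runs for $\tau$ steps from an arbitrary state, relabeled $x_0$, and ends with all agents holding the same matrix $\hat A$. Put
$$r=\|x_0\|_N,\qquad D=\Big(\sum_{t<\tau}\|w_t\|_N^2\Big)^{1/2}.$$
Call a run *quiet* if $r>0$ and $D\le r$.

**Lemma 7.** *There is a constant $C_1=C_1(L)$ with the following property. Suppose that $\Gamma\ge\max\{2,\tau\}$ and that a routine satisfies:*

*(a) in every run, all states and controls have $\|\cdot\|_N$-norm at most $\Gamma(r+D)$;*

*(b) for each $A$ there is an event $\mathcal U$, determined by the seeds drawn during the routine, such that $\mathbb P(\mathcal U)\le\Gamma^{-C_1}$ and $\|\hat A-A\|\le1/2$ in every quiet run outside $\mathcal U$.*

*Then a single controller with the same information structure has viable level $\Gamma^{C_1}$ at every horizon.*

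*Proof.* Run the routine, and replace $\hat A$ by zero if $\|\hat A\|>2L$. Then apply $u^i=-\hat Ax^i$ for $\ell=\lceil\log_2(8\Gamma)\rceil$ steps. Repeat this block indefinitely. For the analysis, extend the disturbance by zero beyond the horizon.

Let $r_k$ be the state norm at the start of block $k$, and let $D_k^2$ be the disturbance energy in that block. Since $\|A-\hat A\|\le3L$, all states and controls in the block are bounded by $\Gamma'(r_k+D_k)$, where
$$\Gamma'=(4L)^{\ell+1}\Gamma\le\Gamma^{O(1)}.$$
If $r_k=0$ or $D_k>r_k$, this gives $r_{k+1}\le2\Gamma'D_k$. Otherwise the run is quiet, and outside $\mathcal U_k$ we have $r_{k+1}\le2^{-\ell}\cdot2\Gamma r_k+2D_k$. In all cases,
$$r_{k+1}\le\big(\tfrac14+\Gamma'\mathbf 1_{\mathcal U_k}\big)r_k+2\Gamma'D_k.$$

The event $\mathcal U_k$ is independent of $r_k$, because the adversary does not see future seeds. For $C_1$ large, $\Gamma'\,\mathbb P(\mathcal U_k)^{1/2}\le1/4$. Therefore
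$$(\mathbb Er_{k+1}^2)^{1/2}\le\tfrac12(\mathbb Er_k^2)^{1/2}+2\Gamma'(\mathbb ED_k^2)^{1/2}.$$
Young's convolution inequality gives $\sum_k\mathbb Er_k^2\le16\Gamma'^2\varpi_N$. The cost of block $k$ is at most $4(\tau+\ell)\Gamma'^2(r_k^2+D_k^2)$. Summing over blocks proves the lemma, after enlarging $C_1$. $\square$

We apply the lemma in two cases, writing the population state as a matrix $X_t\in\mathbb R^{m\times N}$:

- For $N=1$, let $p=m$ and $E_t=e_t$ for $t\le p$.
- For full sharing with $N\ge m$, let $p=1$ and $E_1=[I\ \ 0]$.

In both cases $E=[E_1\cdots E_p]$ satisfies $EE^\top=I$. Put $s=\|X_0\|_F$ and $\rho=8L$. Apply $U_{t-1}=s\rho^tE_t$ for $t=1,\dots,p$, followed by $U_p=0$. If $s=0$, output zero. Otherwise form
$$Z=\Big[\frac{X_t}{s\rho^t}\Big]_{t=1}^p,\qquad Y=\Big[\frac{X_{t+1}-U_t}{s\rho^t}\Big]_{t=1}^p,\qquad \hat A=YZ^\dagger.$$

In a quiet run, the dynamics give
$$\|Z-E\|\le\tfrac18(2+\|Z-E\|)+\tfrac1{16},\qquad \|Y-AZ\|\le\tfrac1{16}.$$
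Thus $\|Z-E\|<1/2$, so $Z$ has full row rank and $\|Z^\dagger\|\le2$. It follows that $\|\hat A-A\|\le1/8$, and (b) holds with $\mathcal U$ empty.

Property (a) holds with $\Gamma=e^{O(m)}$ in the first case and $\Gamma=O(\sqrt m)$ in the second. The second case gives the bound for full sharing. Running the first controller separately at each agent and summing (2) gives the local bound $e^{O(m)}$, for all $m,N\ge1$. $\square$

## Proof of Theorem 5

We first construct the averaging procedure used in Step 1. Let $\kappa=3L^3$.

**Lemma 8.** *Let $G\ge2$, let $K\ge1$ be an integer, and put $H=\kappa^KG^4$. Suppose that agent $i$ holds a real number $c^i$. There is a deterministic procedure of $3K$ steps, using mean-field sharing, after which all agents hold the same number $\sigma$. With $b^i=|c^i|+|x^i_0|+\max_t|w^i_t|$, it satisfies, for every disturbance,*
$$|x^i_t|,\ |u^i_t|\le Hb^i,\qquad |\sigma-\bar c|\le HG^{-K}\,\bar b.$$

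*Proof.* We describe one agent and omit its index. Put $a=Ae_1$ and $d=\max_t|w_t|$. Initialize $c_0=c$, $\hat a=0$, $v_{-1}=0$ and $\theta_0=0$.

At the start of round $k$, with current state $x$, the agent sets
$$v_k=\max\{v_{k-1},\ |x|,\ |c_k|/G\}.$$
The round is *probing* if $v_k>\theta_k$. In that case set $p_k=Gv_k$ and $\theta_{k+1}=\kappa Gv_k$. Otherwise set $p_k=0$ and $\theta_{k+1}=\kappa v_k$. The round has three steps:

1. Apply $p_ke_1$.
2. Apply $c_ke_1$, and write the resulting state as $c_ke_1+z_k$. Set $c_{k+1}=-G(z_k)_1$. If the round is probing, replace $\hat a$ by the projection of $z_k/p_k$ onto the ball of radius $L$.
3. Apply $-c_k\hat a$.

**Growth.** Let $w,w',w''$ be the three disturbances in the round. Then
$$z_k=A^2x+p_ka+Aw+w',$$
and the round ends in the state $Az_k+c_k(a-\hat a)+w''$. Since $L^2+L+1\le L^3$,
$$v_{k+1}\le L^3(v_k+d)+L^2p_k+Gv_k|a-\hat a|. \tag{7}$$
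Let $M_k=\max\{v_k,d\}$. Using $|a-\hat a|\le2L$, we get $M_{k+1}\le\kappa GM_k$. All states and controls in round $k$ are also at most $\kappa GM_k$.

We claim that $M_{k+1}\le\kappa M_k$ for all but at most three values of $k$. For this argument, imagine that the rounds continue indefinitely with zero disturbance. Let $k_0$ be the first index with $v_k\ge d$, and let $k_1$ be the first probing round at or after $k_0$. Either may be infinite.

- If $k+1<k_0$, then $M_{k+1}=M_k=d$.
- If $k_0\le k$ and $k+1<k_1$, neither round $k$ nor round $k+1$ probes. Hence $v_{k+1}\le\theta_{k+1}=\kappa v_k$.
- In round $k_1$ we have $v_{k_1}\ge d$, so the new estimate satisfies $|a-\hat a|\le L^3/G$. Also $v_{k_1+1}\le\kappa Gv_{k_1}=\theta_{k_1+1}$, so the next round does not probe. By (7) and induction, $v_{k+1}\le\kappa v_k=\theta_{k+1}$ for all $k>k_1$, and the agent never probes again.

The only possible exceptions are $k_0-1$, $k_1-1$ and $k_1$. Hence $M_k\le\kappa^kG^3b$. This proves the bounds on states and controls, and it gives $|c_K|\le Hb$.

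**Decoding.** After the second step of round $k$, the first coordinate of the population mean is $y_k=\bar c_k-\bar c_{k+1}/G$. Every agent can therefore compute
$$\sigma=\sum_{k=0}^{K-1}G^{-k}y_k=\bar c_0-G^{-K}\bar c_K.$$
The error bound follows. $\square$

We now specify Steps 1–4 of Algorithm 1 and check that they form a routine satisfying Lemma 7. Step 5 is the regulation phase of that lemma. Recall that $g^2\ge m+\log N$.

**Step 1: Scale.** Take $G=\kappa^2e^g$, so that $H^2G^{-K}=G^8e^{-gK}$. Let $K$ be the least positive integer for which
$$\eta:=3H^2G^{-K}\le\frac1{16N}.$$
Then $K=O(g)$ and $H=e^{O(g)}$.

Let $a_i=|x^i_0|$. Apply Lemma 8 with $c^i=a_i$ to obtain $\sigma_1$. Apply it again with
$$c^i=\min\Big\{a_i,\ \frac{a_i^2}{2N|\sigma_1|}\Big\}$$
to obtain $\sigma_2$, taking $c^i=0$ if $\sigma_1=0$.

In the first call $\|b\|_N\le2(r+D)$, and in the second $\|b\|_N\le3H(r+D)$. Thus all states and controls have norm at most $3H^2(r+D)$, and both averaging errors are at most $\eta(r+D)$.

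Set $s=(4N|\sigma_1\sigma_2|)^{1/2}$. In every run $|\sigma_1|\le2(r+D)$, and so
$$s^2\le2r^2+8N\eta(r+D)^2\le4(r+D)^2.$$

In a quiet run, both errors are at most $r/(8N)$. Since $r/\sqrt N\le\bar a\le r$, we have $\bar a/2\le\sigma_1\le2r$. It follows that $a_i\le N\bar a\le2N\sigma_1$, so the second input is $c^i=a_i^2/(2N\sigma_1)$ for every agent. Therefore
$$s^2\ge4N\sigma_1\Big(\frac{r^2}{2N\sigma_1}-\frac r{8N}\Big)\ge r^2.$$

Define the common scale $\lambda=6H^2s$. In every run $\lambda\le12H^2(r+D)$. In a quiet run, both $D$ and the current state norm are at most $\lambda$. If $\lambda=0$, the agents apply zero controls for the rest of the routine and output zero.

**Parameters.** Set
$$h=\frac1{8\sqrt m},\qquad \beta=\frac{e^{-g}}{6m^2},\qquad \nu=\lceil40L+10\rceil,\qquad B=\nu^g.$$
Let $P$ be the least positive number such that, with $\Delta=\sqrt{2m}\,L^3/P$,
$$\frac{4mL^4}{P}\le\frac1{8B},\qquad \Big(\frac{\Delta}{\beta h}\Big)^2\le\frac1{8B}. \tag{8}$$
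Since $m\le g^2$, we have $P=e^{O(g)}$. The controls below are defined in every run. The accuracy estimates concern quiet runs.

**Step 2: Probe.** Partition the agents into fixed groups $I_1,\dots,I_m$, each of size at least $N/(2m)$. Agent $i\in I_j$ applies $P\lambda e_j$ and then zero. Its state is now $P\lambda Ae_j$ plus an error, and these errors have population norm at most $L^3\lambda$.

Let $\hat a^i$ be the projection of $x^i/(P\lambda)$ onto the ball of radius $L$. Then
$$\sum_{j=1}^m\frac1{|I_j|}\sum_{i\in I_j}|\hat a^i-Ae_j|^2\le\Delta^2,\qquad |\bar x|\le2LP\lambda. \tag{9}$$
Call $i\in I_j$ *accurate* if $|\hat a^i-Ae_j|<\beta h$. By (8) and (9), at most a fraction $1/(8B)$ of each group is inaccurate. Let $\tilde A$ be the matrix whose $j$th column is the average of $\hat a^i$ over $I_j$. Then $\|\tilde A-A\|\le\Delta$.

**The parallel channels.** In each remaining step, agent $i\in I_j$ selects a symbol $\phi^i\in[0,1]$. If $|\bar x_t|>2LP\lambda$, it applies zero. Otherwise it applies
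$$u^i_t=\frac N{|I_j|}\Big(\frac{P\lambda}{\sqrt m}\,\phi^ie_j-(\bar x_t)_j\,\hat a^i\Big). \tag{10}$$
Let $\Phi\in[0,1]^m$ be the vector of group averages of the symbols. Under (10),
$$\bar x_{t+1}=\frac{P\lambda}{\sqrt m}\Phi+(A-\tilde A)\bar x_t+\bar w_t.$$
The *received vector* $\sqrt m\,\bar x_{t+1}/(P\lambda)$ is known to everyone. Its distance from $\Phi$ is at most
$$\frac{\sqrt m\,(2LP\Delta+1)}{P}\le\frac{4mL^4}{P}\le\frac1{8B}.$$
In particular $|\bar x_{t+1}|\le2P\lambda$, so (10) is used throughout a quiet run.

Consequently, if all accurate agents in group $j$ send the same symbol, the $j$th received coordinate is within $1/(4B)$ of that symbol.

**Step 3: Vote.** From a fresh seed, draw independent $m\times m$ matrices $\Xi^1,\dots,\Xi^g$ with i.i.d. entries uniform on $[0,1)$. The *margin* of a vector $a$ for column $j$ of grid $k$ is
$$\min_l\operatorname{dist}\big(a_l/h+\Xi^k_{lj},\ \mathbb Z\big).$$
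In the $k$th voting step, agent $i\in I_j$ sends 1 if $\hat a^i$ has margin at least $2\beta$ for column $j$ of grid $k$, and sends 0 otherwise. A grid *passes* if all received coordinates exceed $1/2$. After $g$ steps, the agents select the first grid that passed, or grid 1 if none did.

If every column of $A$ has margin at least $3\beta$ for a grid, then all accurate agents send 1, and that grid passes.

Conversely, if grid $k$ passes, some accurate agent in each group sent 1. Each column $Ae_j$ then has margin greater than $\beta$. Hence all accurate agents in $I_j$ obtain the same integer vector
$$q^i:=\lfloor\hat a^i/h+\Xi^ke_j\rfloor=\lfloor Ae_j/h+\Xi^ke_j\rfloor,$$
where floors are taken entrywise.

**Step 4: Transmit.** For the selected grid, every agent's vector satisfies $|q^i|\le(8L+1)\sqrt m$. The unit cubes around all such integer vectors lie in the ball of radius $(8L+2)\sqrt m$. Their number is therefore at most
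$$\big(\sqrt{2\pi e}\,(8L+2)\big)^m\le\nu^m\le B^g.$$
Fix distinct labels for these vectors, each consisting of $g$ digits in $\{0,\dots,B-1\}$.

In the next $g$ steps, each agent sends the digits of its label, divided by $B$. Everyone rounds the received coordinates to the nearest multiple of $1/B$. If the selected grid $k$ passed, they all recover $q=\lfloor A/h+\Xi^k\rfloor$. They output
$$\hat A=h\big(q+\tfrac12\mathbf 1\mathbf 1^\top-\Xi^k\big).$$
If the received digits are not valid labels, they output zero. In every run the output depends only on common information.

**Verification of (b).** If grid $k$ passed and was selected, then $\hat A-A=E^k$, where
$$E^k=h\big(\tfrac12\mathbf 1\mathbf 1^\top-\operatorname{frac}(A/h+\Xi^k)\big).$$
For each fixed $k$, the entries of $E^k$ are independent and uniform on $[-h/2,h/2]$. For unit vectors $y,z$, Hoeffding's inequality gives
$$\mathbb P(y^\top E^kz>1/4)\le e^{-1/(8h^2)}=e^{-8m}.$$
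The unit sphere has a $1/4$-net of size at most $9^m$, and $\|E^k\|$ is at most twice the maximum of $y^\top E^kz$ over pairs of net points (Vershynin, 2018, Sections 4.2 and 4.4). Thus
$$\mathbb P(\|E^k\|>1/2)\le81^me^{-8m}\le e^{-m}.$$
Moreover, a given grid leaves some column of $A$ with margin below $3\beta$ with probability at most $6\beta m^2=e^{-g}$.

Let $\mathcal U$ be the event that all $g$ grids have such a column, or that $\|E^k\|>1/2$ for some $k$. This event depends only on $A$ and the fresh seed, and
$$\mathbb P(\mathcal U)\le e^{-g^2}+ge^{-m}\le e^{g-m}.$$
Every quiet run outside $\mathcal U$ ends with $\|\hat A-A\|\le1/2$.

**Verification of (a).** The routine takes $6K+2+2g=O(g)$ steps. Step 1 has already been bounded. In every run, each later control has magnitude at most
$$2m(1+2L^2)P\lambda\le e^{O(g)}(r+D).$$
Iterating (1) for $O(g)$ steps gives (a) with $\Gamma=e^{C_2g}$, for some $C_2=C_2(L)$.

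If $(C_1C_2+1)g\le m$, then $\mathbb P(\mathcal U)\le\Gamma^{-C_1}$, and Lemma 7 gives the level $e^{O(g)}$. Otherwise $m=O(g)$, and we use the local controller from the proof of Proposition 2, which has level $e^{O(m)}$. In both cases the exponent is $O(\min\{m,g\})$. $\square$

## Proof of Theorem 1

The upper bound is Theorem 5. If $\log N\le m$, then $\sqrt{m+\log N}\le\sqrt{2m}$, and Theorem 3 gives the lower bound. If $\log N>m$, then $\sqrt{m+\log N}\le\sqrt{2\log N}$, and Theorem 4 gives it. $\square$
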